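# On the number of stable models of logic programs with a given Cycle Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we bound the number of stable models of a finite normal logic program by counting independent sets in its Cycle Graph. Let $G$ be the graph on the even cycles in which two cycles are adjacent if they share an atom or if one has a one-literal handle coming from the other. If no even cycle shares an atom with another even or positive cycle, the number of stable models is at most the number $i(G)$ of independent sets of $G$. For every graph, this bound is attained by a canonical program.

For arbitrary programs we use a reduced graph $G^\circ$, which omits the edges between disjoint cycles that are linked by a chain of overlapping even or positive cycles. A program with at least one even cycle has at most $2^{\alpha-1}i(G^\circ)$ stable models, where $\alpha$ is the independence number of $G^\circ$. Given the list of even cycles, all stable models can be computed in time polynomial in the size of the program and in $i(G^\circ)$. Consequently, when that list is part of the input and $G^\circ$ ranges over a class closed under induced subgraphs, consistency is polynomial if the class has bounded independence number, and NP-hard otherwise. For arbitrary programs and the unreduced graph $G$, we prove a quasi-polynomial bound on the number of stable models.

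## 1 Introduction

In this paper we ask how many stable models a program can have, once the connections between its even cycles are prescribed. The connections are those of the Cycle Graph of Costantini (2006), whose vertices are the cycles of the program and whose edges are the *handles*, the literals through which one cycle acts on another. That paper uses the graph to study consistency. It suggests that the graph might also serve to estimate the number of answer sets, but gives no estimate.

Handles are usually regarded as what rescues an odd cycle. Our starting point is that a handle between two *even* cycles removes a choice. Each of the two cycles has two phases, and the handle excludes one of the four combinations. So only cycles that are pairwise non-adjacent can be set freely, and one may expect the stable models to be counted by the independent sets of the graph $G$ of even cycles. The difficulty is that a stable model need not put a given cycle in either of its phases, and that odd cycles can carry information from any even cycle to any other.

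We prove that the expectation is correct when the even cycles are disjoint from one another and from the positive cycles. The largest possible number of stable models is then exactly the number of independent sets of $G$ (Theorems 1 and 2). No assumption is made on the odd cycles.

For arbitrary programs we group overlapping cycles into *bunches* and disregard the handles inside a bunch. The independent sets of the resulting graph $G^\circ$ bound the number of stable models up to a factor $2^{\alpha-1}$, where $\alpha$ is the size of the largest of them (Theorem 3). The same identity that gives this bound gives an algorithm. If the even cycles are listed, it finds all stable models in time polynomial in the program size and the number of independent sets of $G^\circ$ (Theorem 5). This settles the complexity of consistency for every class of reduced graphs that is closed under induced subgraphs (Theorem 6). When the handles inside bunches are counted too, we obtain only a quasi-polynomial bound (Theorem 4), and we do not know whether the exact one persists.

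The earlier cycle-based bounds are mostly exponential in the number of cycles, or in the number of atoms needed to break them. Lin and Zhao (2004) proved the bound $2^m$ for programs with $m$ even cycles. Aracena (2008) proved the bound $2^{|S|}$ for fixed points of Boolean networks, where $S$ meets all cycles with an even number of negations, and Trinh et al. (2025a) transferred it to stable models. Richard (2018) and Trinh et al. (2025b) refine the latter bound by discounting cycles that are inhibited by certain patterns. Aracena et al. (2017) refine it using the number of disjoint cycles. On the algorithmic side, Fichte and Szeider (2015) study backdoors to programs without even cycles. For the program with $m$ disjoint, pairwise adjacent even cycles that we construct in Section 5, all these bounds are at least $2^m$, while ours is the correct value $m+1$.

The closest result in spirit comes from graph theory. Following Balas and Yu (1989), Alekseev (2007) proved that a graph has at most as many maximal independent sets as induced matchings, the empty one included. This is a statement about programs with one rule per atom and only negative, symmetric dependencies. It neither implies our results nor follows from them, and in Section 6 we show that its literal extension to other programs is false. The techniques that we borrow are credited where they are used.

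## 2 Preliminary Definitions

A *program* $\Pi$ is a finite set of ground rules $\lambda\leftarrow L_1,\dots,L_k$, where $\lambda$ is an atom and each $L_j$ is an atom $a$ or its negation $\mathit{not}\ a$. We write $n$ for the number of atoms and $\|\Pi\|$ for the size of $\Pi$.

For a graph $H$, let $i(H)$ be its number of independent sets, including the empty set, and let $\alpha(H)$ be their largest size. A strong component of a digraph is *initial* if no arc enters it from another component.

### 2.1 Founded interpretations

An *interpretation* is a partial map from atoms to $\{\text{true},\text{false}\}$. We extend it to rules by evaluating their bodies: a rule is true if all its body literals are true, false if one of them is false, and undefined otherwise. Two interpretations *conflict* if they give opposite values to some atom. Otherwise they are *compatible*.

**Definition 1.** An interpretation is *founded* if

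1. every rule whose head is false is false, and
2. the true atoms can be ordered so that each is the head of a true rule, its *witness*, whose positive body atoms come earlier.

The total founded interpretations are the stable models (Gelfond and Lifschitz 1988; Fages 1994). The maximal ones are the regular models (Saccà and Zaniolo 1990; You and Yuan 1995).

The union of two compatible founded interpretations is founded: list the true atoms of the first, and then the remaining true atoms of the second. Hence distinct regular models conflict, and every interpretation $z$ contains a largest founded interpretation. The latter can be computed in polynomial time. Starting from $z$, repeatedly undefine the false atoms that violate (1) and the true atoms that forward chaining through true rules does not reach.

### 2.2 The well-founded model

The well-founded model $z$ of a program (Van Gelder et al. 1991) is computable in polynomial time and is contained in every stable model. We use two closure properties.

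- The head of a rule that is true in $z$ is true in $z$.
- If every rule with head in a set $X$ of atoms is false in $z$ or has a positive body atom in $X$, then all atoms of $X$ are false in $z$.

## 3 Cycles, handles and bunches

Let $D(\Pi)$ be the digraph whose *nodes* are the atoms and the rules. It has a positive arc from each rule to its head. It has a positive (respectively negative) arc from an atom $a$ to each rule with $a$ (respectively $\mathit{not}\ a$) in its body.

A *cycle* is a directed cycle of $D(\Pi)$ without repeated nodes. It thus consists of distinct atoms $\lambda_1,\dots,\lambda_k$ and rules
$$\lambda_j\leftarrow L_{j+1},\Delta_j \qquad (j \bmod k),$$
where $L_{j+1}$ is $\lambda_{j+1}$ or $\mathit{not}\ \lambda_{j+1}$, and $\Delta_j$ is the rest of the body.

A cycle is *positive* if it has no negative arc, *even* if it has a nonzero even number of them, and *odd* otherwise. Positive and even cycles are called *balanced*. Two cycles *overlap* if they share a node, or equivalently an atom. From now on, $m$ is the number of even cycles.

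Costantini's negative cycles pass through negative literals only. For counting we must also admit mixed cycles, since the program $\{q\leftarrow p;\ p\leftarrow \mathit{not}\ r;\ r\leftarrow \mathit{not}\ q\}$ has two stable models and no other cycle.

**Definition 2.** Let $C$ be a cycle as above.

- An *AND handle* of $C$ is a literal $L$ in some $\Delta_j$. Its *entry arc* is the arc that represents this occurrence of $L$.
- An *OR handle* of $C$ is a literal $L$ such that $\lambda_j\leftarrow L$ is a rule of $\Pi$ not on $C$. Its *entry arc* goes from that rule to $\lambda_j$.

A handle *comes from* every cycle that contains the atom of $L$.

Auxiliary rules with longer bodies are allowed in $\Pi$, but are not counted as handles.

**Definition 3.** The *even Cycle Graph* $G=G(\Pi)$ has the even cycles as vertices. Two distinct cycles are adjacent if they overlap or if one has a handle coming from the other.

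Recall that a program is *canonical* (Costantini 2006) if:

- its well-founded model is empty and it has no positive cycle;
- every atom lies on a negative cycle, and every rule lies on one or has its head on one;
- each $\Delta_j$ of a negative cycle has at most one literal, each other rule with head on that cycle has exactly one, and the atoms of these literals lie outside the cycle.

For a canonical program without positive literals, $G$ is the Cycle Graph restricted to the even cycles, with directions and marks forgotten. Indeed, two distinct overlapping cycles of such a program give each other a handle.

Consider for instance the program
$$a\leftarrow \mathit{not}\ b,\qquad b\leftarrow \mathit{not}\ a,\qquad c\leftarrow \mathit{not}\ d,\mathit{not}\ a,\qquad d\leftarrow \mathit{not}\ c.$$
Its graph $G$ is a single edge, which has three independent sets. The stable models are $\{a,d\}$, $\{b,c\}$ and $\{b,d\}$.

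**Definition 4.** An arc of $D(\Pi)$ is *outer* if it lies on no balanced cycle. A *bunch* is a connected component of the union of all balanced cycles. A handle of an even cycle $C$ that comes from an even cycle $C'$ is *external* (with respect to $C'$) if the two cycles lie in different bunches. The *reduced graph* $G^\circ=G^\circ(\Pi)$ has the same vertices as $G$. Two distinct cycles are adjacent in $G^\circ$ if they overlap or if one has an external handle coming from the other.

Two facts follow from the definition.

**(F1)** The entry arc of an external handle is outer. A balanced cycle through it would contain both a node of $C$ and the atom of the handle, and would put $C$ and $C'$ in one bunch.

**(F2)** Non-overlapping even cycles of the same bunch are non-adjacent in $G^\circ$.

We say that $\Pi$ has *disjoint even cycles* if no even cycle overlaps another balanced cycle. In this case every even cycle is a bunch, and $G^\circ=G$. For canonical programs, the condition just says that the even cycles are pairwise disjoint.

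## 4 Active arcs and opposite phases

Let $x$ be a founded interpretation. An arc from a rule to its head is *active* if the rule is true, and *inactive* if it is false. An arc from an atom to a rule is *active* if the corresponding literal is false, and *inactive* if it is true. For entry arcs, this is Costantini's notion of an active handle.

Call a node *forced* if it is a true atom or a false rule, and *unforced* if it is a false atom or a true rule. By Definition 1, some arc into a forced node is active, and every arc into an unforced node is inactive.

For each forced node $v$ we choose one active arc $p_x(v)$ into $v$, giving priority to the outer arcs:

- if some outer arc into $v$ is active, choose such an arc;
- otherwise, if $v$ is an atom, choose the arc from its witness, for one fixed ordering as in Definition 1;
- otherwise, choose any active arc.

We fix a procedure for making these choices. It runs in polynomial time once the outer arcs are known.

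**Definition 5.** The interpretation $x$ *uses* the chosen arcs $p_x(v)$ and all arcs into unforced nodes. It uses a cycle if it uses all its arcs.

Both ends of a used arc are defined. Their values are equal if the arc is positive, and opposite if it is negative. Hence:

**(F3)** Every used cycle is balanced, and every used positive cycle consists of false nodes.

For the second assertion, note that all nodes of a used positive cycle have the same value, and that none of its arcs is outer. If the nodes were true, each of its rules would be a witness, and the ordering of Definition 1 would increase all around the cycle.

A *phase* of an even cycle is an assignment of truth values to its nodes that is equal across positive arcs and opposite across negative arcs. There are two phases, and they are opposite at every node. An interpretation that uses an even cycle does so in one of its phases.

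For founded $x$ and $y$, let $\delta(x,y)$ be the set of nodes to which they give opposite values. Let $Z(x,y)$ be the set of even cycles that both use, in opposite phases.

It is known that distinct fixed points of a Boolean network differ along a balanced cycle (Aracena 2008). The priority given to outer arcs yields more, namely part (iii) below.

**Lemma 1.** *Let $x$ and $y$ be founded.*

1. *Each $v\in\delta(x,y)$ is entered by exactly one arc used by both $x$ and $y$. Following these arcs backwards from $v$, one stays in $\delta(x,y)$ and reaches a cycle of $Z(x,y)$.*
2. *$x$ and $y$ conflict if and only if $Z(x,y)\neq\emptyset$.*
3. *$Z(x,y)$ is independent in $G^\circ$.*

*Proof.* (i) The node $v$ is forced in one interpretation, say $x$, and unforced in the other. So $y$ uses all arcs into $v$, and $x$ uses only $p_x(v)$. This arc is active in $x$ and inactive in $y$, so its tail lies in $\delta(x,y)$. The backward walk therefore reaches a cycle inside $\delta(x,y)$ that is used by both. By (F3) this cycle is balanced. It is not positive, since its nodes would then be false in both interpretations.

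(ii) This follows from (i) and the definition of $Z(x,y)$.

(iii) By (i), two members of $Z(x,y)$ that share a node coincide. Suppose that $C,C'\in Z(x,y)$ and that $C$ has an external handle $L$ coming from $C'$. Let $e$ be its entry arc and let $v\in C$ be the end of $e$. Say that $v$ is forced in $x$ and unforced in $y$.

Then $e$ is inactive in $y$. The state of $e$ is determined by the value of $L$, whose atom lies in $\delta(x,y)$, so $e$ is active in $x$. By (F1), $e$ is outer, and therefore $p_x(v)$ is outer. But $x$ uses $C$, so $p_x(v)$ lies on the even cycle $C$. This is a contradiction. ∎

Let $\Omega$ be the set of pairs $(P,\sigma)$, where $P$ is an independent set of $G^\circ$ and $\sigma$ assigns a phase to each cycle of $P$. Write $\bar\sigma$ for the opposite assignment. Put $\varphi_x(P,\sigma)=1$ if $x$ uses every $C\in P$ in phase $\sigma(C)$, and $\varphi_x(P,\sigma)=0$ otherwise.

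**Lemma 2.** *For founded $x$ and $y$,*
$$\sum_{(P,\sigma)\in\Omega}(-1)^{|P|}\,\varphi_x(P,\sigma)\,\varphi_y(P,\bar\sigma)=\begin{cases}1&\text{if $x$ and $y$ are compatible,}\\0&\text{if they conflict.}\end{cases}\tag{1}$$

*Proof.* A set $P$ contributes a nonzero term only if $P\subseteq Z(x,y)$, and then for exactly one $\sigma$. By Lemma 1(iii), every subset of $Z(x,y)$ is independent. So the sum equals $\sum_{P\subseteq Z(x,y)}(-1)^{|P|}$, and Lemma 1(ii) gives the result. ∎

## 5 Counting stable models on the Cycle Graph: Main Results

### 5.1 The exact bound

We shall repeatedly split a set of stable models in two. The bookkeeping is that of Pajor's (1985) proof of the Sauer–Shelah lemma.

**Lemma 3.** *Let $H$ be a graph, $K$ a set of its vertices, $C\in K$, and $K_0,K_1\subseteq K\setminus\{C\}$. If no neighbour of $C$ lies in $K_0\cap K_1$, then*
$$i(H[K])\ge i(H[K_0])+i(H[K_1]).$$

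*Proof.* Every independent subset of $K_0$ or $K_1$ is an independent subset of $K$ that avoids $C$. A set counted twice on the right lies in $K_0\cap K_1$. Adding $C$ to it gives a further independent subset of $K$. ∎

A stable model *realizes* a phase of an even cycle if it agrees with that phase on all its nodes, whether or not it uses the cycle. For a set $F$ of stable models, let $K(F)$ be the set of even cycles both of whose phases are realized in $F$, and put $\iota(F)=i(G[K(F)])$.

**Lemma 4.** *Let $C\in K(F)$, and let $F_0$ and $F_1$ be the sets of members of $F$ that realize its two phases. Then $\iota(F)\ge\iota(F_0)+\iota(F_1)$.*

*Proof.* Let $C'$ be a neighbour of $C$ in $G$. We claim that some phase of $C$ and some phase of $C'$ are never realized together. If the cycles overlap, take phases that disagree on a common atom. Otherwise one cycle has a handle coming from the other. Take the phase of the source cycle that makes the entry arc active, and the phase of the receiving cycle that makes the end of that arc unforced.

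It follows that $C'\notin K(F_0)\cap K(F_1)$. Since $C$ belongs to neither set, Lemma 3 applies. ∎

In general, some members of $F$ belong to neither $F_0$ nor $F_1$. The first part of the next proof finds a cycle for which this does not happen.

**Theorem 1.**

(a) *A program with disjoint even cycles has at most $i(G)$ stable models.*

(b) *If no strong component of $D(\Pi)$ contains even cycles from two different bunches, then $\Pi$ has at most $i(G^\circ)$ stable models.*

*Proof.* (a) We prove by induction that $|F|\le\iota(F)$ for every nonempty set $F$ of stable models. This is clear for $|F|=1$.

Let $|F|\geq2$, fix $x\in F$, and let $U$ be the set of nodes on which the members of $F$ do not all agree. Consider the digraph on $U$ formed by the arcs that $x$ uses, and let $W$ be an initial strong component of it.

Suppose that $y\in F$ differs from $x$ at a node of $W$. The backward walk of Lemma 1(i) follows arcs used by $x$ and stays in $\delta(x,y)\subseteq U$. Hence it stays in $W$, and $W$ contains a cycle of $Z(x,y)$.

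At least one such $y$ exists, since $W\subseteq U$. So $W$ contains an even cycle $C$ used by $x$. Every arc of $W$ lies on a cycle used by $x$, which is balanced by (F3). Thus $W$ lies in the bunch of $C$, which is $C$ itself, and so $W=C$.

Consequently, every $y\in F$ either agrees with $x$ on $C$ or realizes the opposite phase, and both cases occur. So $F$ is the disjoint union of the two nonempty sets $F_0,F_1$ of Lemma 4, and
$$|F|=|F_0|+|F_1|\le\iota(F_0)+\iota(F_1)\le\iota(F).$$

(b) Put $K^\circ(F)=\bigcup_{x,y\in F}Z(x,y)$. We prove by induction that $|F|\le i(G^\circ[K^\circ(F)])$. Let $|F|\ge2$, so that $K^\circ(F)\ne\emptyset$.

By hypothesis, every external handle leads from one strong component of $D(\Pi)$ to a later one in a topological order. Hence some $C\in K^\circ(F)$ gives no external handle to any member of $K^\circ(F)$. Fix a phase of $C$. Let $F_1$ consist of the members of $F$ that use $C$ in this phase, and let $F_0=F\setminus F_1$. Both sets are nonempty, and $C$ belongs to neither $K^\circ(F_0)$ nor $K^\circ(F_1)$.

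Take $x,y\in F_1$ and $C'\in Z(x,y)$. We show that $C'$ is not a neighbour of $C$ in $G^\circ$. The cycles do not overlap, because $x$ and $y$ agree on $C$. By the choice of $C$, it gives no external handle to $C'$. Finally, suppose that $C$ had an external handle coming from $C'$. Its entry arc would be active in one of the two models, say $x$. The end $v$ of that arc would be forced in $x$, and $p_x(v)$ would be outer by (F1). This contradicts the fact that $x$ uses $C$.

So $K^\circ(F_1)$ contains no neighbour of $C$, and Lemma 3 completes the induction. ∎

The hypothesis of (b) holds whenever no strong component contains both an even and an odd cycle, since a strong component that contains an even cycle is then a bunch. This covers call-consistent programs with added constraints.

**Theorem 2.** *For every graph $H$ there is a canonical program $\Pi_H$, without positive literals or odd cycles, that has disjoint even cycles, satisfies $G(\Pi_H)\cong H$, and has exactly $i(H)$ stable models.*

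*Proof.* Number the vertices of $H$. For a vertex $j$ whose smaller neighbours are $k_1,\dots,k_d$, take the rules
$$\begin{array}{ll}
b_j^r\leftarrow \mathit{not}\ a_j^r & (0\le r\le d),\\[2pt]
a_j^r\leftarrow \mathit{not}\ b_j^{r-1},\ \mathit{not}\ a_{k_r}^0 & (1\le r\le d),\\[2pt]
a_j^0\leftarrow \mathit{not}\ b_j^d .
\end{array}$$
They form an even cycle $C_j$ with one AND handle from each $C_{k_r}$. Handles go from smaller to larger indices, so there is no other cycle. Every atom has a rule, and every body is nonempty and negative, so the well-founded model is empty. The other conditions for canonical programs are immediate.

Since there are no positive literals, the stable models are the total interpretations in which every atom has the value of its rule. These conditions say that $b_j^r=\neg a_j^r$, that $a_j^0=a_j^d$, and that $a_j^r=a_j^{r-1}\wedge\neg a_{k_r}^0$ for $r\ge1$. Equivalently, $a_j^0,\dots,a_j^d$ have a common value, which may be true only if all the $a_{k_r}^0$ are false. Thus $x\mapsto\{j: a_j^0\text{ is true in }x\}$ is a bijection onto the independent sets of $H$. ∎

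**Corollary 1.** *Among the programs with disjoint even cycles whose even Cycle Graph is $H$, the largest number of stable models is exactly $i(H)$. The same holds among such programs that are canonical.*

### 5.2 Arbitrary programs

When even cycles overlap and odd cycles connect different bunches, neither induction applies, and we use identity (1) instead. Put
$$b(H)=1+\sum_{P\neq\emptyset}2^{|P|-1},$$
where $P$ ranges over the independent sets of $H$. If $H$ has a vertex, then
$$i(H)\le b(H)\le2^{\alpha(H)-1}\,i(H).$$
For a set $S$ of atoms, let $G^\circ-S$ be the subgraph of $G^\circ$ induced by the cycles that avoid $S$.

The last step of the next proof is Tverberg's (1982) argument for the theorem of Graham and Pollak, in the form extended to multiple coverings by Huang and Sudakov (2012).

**Theorem 3.** *Every program has at most $b(G^\circ)$ stable models, and indeed at most $b(G^\circ)$ regular models. Moreover, for every set $S$ of atoms, it has at most $2^{|S|}\,b(G^\circ-S)$ stable models.*

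*Proof.* Let $x_1,\dots,x_N$ be pairwise conflicting founded interpretations, no two of which conflict on an atom of $S$. It suffices to prove that $N\le b(G^\circ-S)$. The first assertion is then the case $S=\emptyset$, and the second follows by grouping the stable models according to their values on $S$.

No cycle of any $Z(x_j,x_k)$ meets $S$. So for these interpretations we may restrict (1) to the independent sets of $G^\circ-S$. For $t\in\mathbb R^N$, put
$$\ell_{P,\sigma}(t)=\sum_j t_j\,\varphi_{x_j}(P,\sigma).$$
Multiplying (1) for the pair $(x_j,x_k)$ by $t_jt_k$ and summing over $j$ and $k$ gives
$$\sum_j t_j^2=\sum_{(P,\sigma)}(-1)^{|P|}\,\ell_{P,\sigma}(t)\,\ell_{P,\bar\sigma}(t).$$

Impose the equation $\ell_{P,\sigma}(t)=0$ for $P=\emptyset$. For each nonempty $P$, impose it for one member of each pair $\{\sigma,\bar\sigma\}$. These are $b(G^\circ-S)$ homogeneous linear equations. They make the right-hand side vanish, so their only solution is $t=0$. Hence there are at least $N$ of them. ∎

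Taking $S$ to meet every even cycle, we recover the feedback bound $2^{|S|}$. At the other extreme, $b$ and $i$ coincide on complete graphs, which gives the following.

**Corollary 2.** *If the $m$ even cycles of a program are pairwise adjacent in $G^\circ$, it has at most $m+1$ stable models. This bound is attained for every $m$.*

## 6 Handles inside a bunch

The graph $G^\circ$ disregards some edges of $G$. We can take all edges into account at the price of a logarithmic factor in the exponent. The halving argument is adapted from the theory of partial and real-valued concept classes (Alon et al. 1997; Alon et al. 2021).

**Theorem 4.** *Every program with $m\ge1$ even cycles has at most $(2m)^{\log_2 i(G)}$ stable models.*

*Proof.* We prove by induction that $|F|\le(2m)^{\log_2\iota(F)}$ for every nonempty set $F$ of stable models. This is clear for $|F|=1$.

Let $N=|F|\ge2$. By Lemma 1(ii), any two members of $F$ realize opposite phases of some even cycle. So for some cycle $C$, the sets of Lemma 4 satisfy
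$$|F_0|\,|F_1|\ge \frac{N(N-1)}{2m}.$$
Both sets are nonempty and have at most $N-1$ elements, so each has at least $N/(2m)$. By Lemma 4, one of them, say $F_0$, has $\iota(F_0)\le\iota(F)/2$. Therefore
$$N\le2m\,|F_0|\le(2m)^{1+\log_2\iota(F_0)}\le(2m)^{\log_2\iota(F)}.\qquad ∎$$

Together with Theorem 2, this shows that an even Cycle Graph with $m\geq 1$ vertices determines the logarithm of the largest possible number of stable models up to a factor $\log_2(2m)$.

Call a cycle *chordless* if there is no dependency among its atoms other than those of the cycle. In a symmetric negative program, the chordless cycles are the edges of an undirected graph, and their independent sets are its induced matchings. Alekseev's theorem might therefore suggest that chordless even cycles always suffice. They do not.

**Proposition 1.** *There is a program without positive literals that has at least five stable models, and whose chordless even cycles induce a subgraph of $G$ with only four independent sets.*

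*Proof.* With indices modulo $3$, take
$$\begin{array}{l}
a_j\leftarrow \mathit{not}\ b_j,\ \mathit{not}\ z_j,\\
b_j\leftarrow \mathit{not}\ a_j,\ \mathit{not}\ a_{j-1},\ \mathit{not}\ z_j,\\
z_j\leftarrow \mathit{not}\ a_{j+1},\ \mathit{not}\ b_{j+2},\ \mathit{not}\ z_{j+1}.
\end{array}$$
The sets $\{a_0,a_1,a_2\}$ and $\{b_0,b_1,b_2\}$, and the three sets $\{z_j,b_{j+1},a_{j+2}\}$, are stable models. The three cycles on $\{a_j,b_j\}$ are even, chordless and pairwise adjacent. It remains to show that every other chordless cycle is odd.

We describe cycles by their atoms. Any other chordless cycle contains at most one of $a_j,b_j$ for each $j$. So on it $b_j$ is followed by $z_{j+1}$, and $a_j$ is followed by $z_{j-1}$ or $b_{j+1}$. In particular it contains some $z_j$, and its segments from one $z$-atom to the next have the forms
$$z_j\,z_{j-1},\qquad z_j\,a_j\,z_{j-1},\qquad z_j\,a_j\,b_{j+1}\,z_{j-1},\qquad z_j\,b_j\,z_{j+1}.$$
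Hence it contains at least two $z$-atoms. If it contains all three, it is the triangle on them. If it contains just $z_j$ and $z_{j-1}$, it must use the direct dependency from $z_j$ to $z_{j-1}$ and return through $b_{j-1}$. In both cases it has three atoms, and so it is odd. ∎

## 7 Computing the stable models

A bound on the number of stable models does not by itself tell us how to find them. We shall build them by extending founded interpretations. There may be too many of these to store, but identity (1) allows us to keep only a few.

Throughout this section, the list of even cycles is part of the input. It can be extracted from the list of all cycles, which is computable in time polynomial in $\|\Pi\|$ and the number of cycles (Johnson 1975). That number can of course be exponential in $\|\Pi\|$.

An arc is outer exactly if it lies neither on a listed cycle nor on a positive cycle, and the latter is a reachability test. So the outer arcs, the bunches and $G^\circ$ can be computed in polynomial time.

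**Definition 6.** Let $x$ be founded and let $(P,\sigma)\in\Omega$. If $\sigma$ contradicts $x$ on an atom, put $\mathrm{ext}(x,P,\sigma)=x$. Otherwise proceed as follows.

1. Let $s$ be $x$ together with the values that $\sigma$ gives to atoms.
2. Form $\Pi_s$ from $\Pi$ by deleting the rules whose heads are defined in $s$ and adding a fact for each atom true in $s$.
3. Let $z$ be the well-founded model of $\Pi_s$, over the atoms of $\Pi$.
4. Let $\mathrm{ext}(x,P,\sigma)$ be the largest interpretation contained in $z$ that is founded for $\Pi$.

**Lemma 5.** *If $x$ is founded, $y$ is a stable model and $x\subsetneq y$, then $x\subsetneq\mathrm{ext}(x,P,\sigma)\subseteq y$ for some $(P,\sigma)\in\Omega$.*

*Proof.* In this proof, "used" means used by $y$. We need one observation:

$(*)$ If $u\subseteq y$ and all used arcs into a rule have tails defined in $u$, then the rule is defined in $u$.

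Indeed, either all its literals are true in $u$, or its chosen literal is false in $u$.

*A founded extension of $x$.* Consider the digraph of used arcs on the nodes undefined in $x$, and let $W$ be an initial strong component of it. Every used arc into $W$ comes from $W$ or from a node defined in $x$. By $(*)$, $W$ is not a single rule, so it contains an atom.

Let $x'$ be $x$ together with the values of $y$ on the atoms of $W$. By $(*)$, all rules in $W$ are defined in $x'$. Hence every rule for a false atom of $W$ is false in $x'$, and the chosen rule of every true atom of $W$ is true in $x'$. By (F3), the used positive arcs between true nodes form no cycle. So the true atoms of $W$ can be ordered as Definition 1 requires, after those of $x$. Thus $x'$ is founded, and $x\subsetneq x'\subseteq y$.

*The choice of $(P,\sigma)$.* Let $P$ be a maximal set of pairwise non-overlapping used even cycles inside $W$, and let $\sigma$ be their phases in $y$. Every arc of $W$ lies on a used cycle. So if $W$ has any arcs, it lies in one bunch by (F3). By (F2), $(P,\sigma)\in\Omega$.

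Let $s$ and $z$ be as in Definition 6. Since $s\subseteq y$, Definition 1 shows that $y$ is a stable model of $\Pi_s$. Hence $s\subseteq z\subseteq y$. It remains to prove that $x'\subseteq z$, for then $x'\subseteq\mathrm{ext}(x,P,\sigma)\subseteq y$.

*All nodes of $W$ are defined in $z$.* Suppose not. Let $W'$ be an initial strong component of the digraph of used arcs on the nodes of $W$ that are undefined in $z$. Every used arc into $W'$ comes from $W'$ or from a node defined in $z$. By $(*)$, $W'$ contains an atom.

The atoms of $W'$ are undefined in $s$, so they have the same rules in $\Pi_s$ as in $\Pi$, and they lie on no cycle of $P$. By the maximality of $P$, no used cycle inside $W'$ is even. By (F3), either $W'$ is a single atom, or all its arcs are positive and all its nodes are false in $y$.

If $W'$ is a single atom that is true in $y$, its chosen rule is true in $z$. Then the atom is true in $z$, a contradiction.

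Otherwise all nodes of $W'$ are false in $y$, and every rule with head in $W'$ is the tail of a used arc into $W'$. Such a rule is false in $z$ or belongs to $W'$. In the latter case it has a positive body atom in $W'$. By Section 2.2, the atoms of $W'$ are false in $z$, again a contradiction. ∎

The pruning step of the following procedure is the rank-based method of Bodlaender et al. (2015), applied to the vectors $\varphi_x$.

**Definition 7 (Procedure for listing stable models).**

1. Let $\mathcal B_0$ consist of the empty interpretation.
2. For $t=1,\dots,n$:
   - (a) Let $\mathcal E_t$ consist of the members $x$ of $\mathcal B_{t-1}$ and all their extensions $\mathrm{ext}(x,P,\sigma)$ with $(P,\sigma)\in\Omega$.
   - (b) Scan $\mathcal E_t$ in order of decreasing number of defined atoms. Put $x$ into $\mathcal B_t$ if $\varphi_x$ is not in the span, over $\mathrm{GF}(2)$, of the vectors of the members already put there.
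3. Return the total members of $\mathcal B_n$.

**Theorem 5.** *Given a program $\Pi$ and the list of its even cycles, the procedure returns exactly the stable models of $\Pi$, in time polynomial in $\|\Pi\|$ and $i(G^\circ)$. In particular, for $m\ge1$ it runs in time $(\|\Pi\|+m)^{O(\alpha(G^\circ))}$.*

*Proof.* All interpretations generated are founded, so the total ones are stable models.

Conversely, fix a stable model $y$. We show by induction on $t$ that $\mathcal B_t$ has a member contained in $y$ with at least $t$ defined atoms. For $t=n$, this member is $y$. The claim is clear for $t=0$.

For $t\ge1$, the induction hypothesis and Lemma 5 give some $x\in\mathcal E_t$ with $x\subseteq y$ and at least $t$ defined atoms. By step 2(b), $\varphi_x$ is a sum modulo $2$ of vectors $\varphi_{x'}$, where each $x'\in\mathcal B_t$ has at least $t$ defined atoms.

For fixed $y$, the left-hand side of (1) is a linear function of $\varphi_x$. Modulo $2$, it takes the value $1$ at $\varphi_x$, and hence at one of the $\varphi_{x'}$. By Lemma 2, this $x'$ is compatible with $y$. Since $y$ is total, $x'\subseteq y$.

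For the running time, the independent sets of a graph can be listed in time polynomial in their number. We have
$$m<i(G^\circ)\le(m+1)^{\alpha(G^\circ)},\qquad |\Omega|\le2^{\alpha(G^\circ)}\,i(G^\circ)\le i(G^\circ)^2.$$
Moreover, $|\mathcal B_t|\le|\Omega|$ by linear independence. So each of the $n$ rounds consists of at most $|\Omega|^2$ polynomial-time extensions and one Gaussian elimination. ∎

## 8 Consequences of the results

### 8.1 Which graphs make consistency tractable

The independence number is exactly what separates the easy classes of reduced graphs from the hard ones.

**Theorem 6.** *Consider the consistency problem for programs given with the list of their even cycles.*

(a) *Let $\mathcal H$ be a class of graphs closed under induced subgraphs, and restrict the problem to programs with $G^\circ\in\mathcal H$. It is solvable in polynomial time if the graphs in $\mathcal H$ have bounded independence number. Otherwise it is NP-hard.*

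(b) *With parameter $\alpha=\alpha(G^\circ)$, the problem is W[2]-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $f(\alpha)(\|\Pi\|+m)^{o(\alpha)}$ for any computable $f$.*

*The hardness statements hold already for canonical programs with disjoint even cycles and no positive literals.*

*Proof.* (a) The positive part is Theorem 5.

If the independence number is unbounded, $\mathcal H$ contains all edgeless graphs, and the usual encoding of satisfiability applies. Given a CNF formula, let $H$ be the edgeless graph on its variables and start from $\Pi_H$. For every clause $c$, add:

- the rule $f_c\leftarrow \mathit{not}\ f_c$;
- the rule $f_c\leftarrow \mathit{not}\ b_j^0$ for each variable $j$ that occurs positively in $c$;
- the rule $f_c\leftarrow \mathit{not}\ a_j^0$ for each variable $j$ that occurs negatively in $c$.

The only new cycles are the odd self-loops. A stable model of $\Pi_H$ extends to the new program exactly when each self-loop has an active OR handle, that is, when the corresponding assignment satisfies the formula.

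(b) We reduce from Dominating Set. Given a graph with vertex set $V$ and an integer $k$, let $H$ consist of $k$ disjoint cliques $\{r\}\times V$, for $r=1,\dots,k$. For each $w\in V$, add to $\Pi_H$ the rule $f_w\leftarrow \mathit{not}\ f_w$. Also add the rules $f_w\leftarrow \mathit{not}\ b^0_{(r,v)}$ for all $r$ and all $v$ equal or adjacent to $w$.

The stable models of $\Pi_H$ select at most one vertex from each clique. Such a model extends to the new program exactly when the selected vertices dominate the graph. The program has polynomial size, and $G^\circ\cong H$ has independence number $k$. Dominating Set is W[2]-hard, and under the Exponential Time Hypothesis it has no $f(k)|V|^{o(k)}$ algorithm (Chen et al. 2006). This gives both assertions. ∎

The tractable classes are not instances of a small number of even cycles or of a small feedback set. If $H$ is the complete graph on $m$ vertices, then $\Pi_H$ has $m$ disjoint even cycles, while $\alpha(G^\circ)=1$. Theorem 5 remains polynomial after adding arbitrary rules, including rules that feed back into these cycles, provided that they create no new even or positive cycle.

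### 8.2 What remains open

We have proved the exact bound $i(G)$ for programs with disjoint even cycles, and the stronger-looking bound $i(G^\circ)$ coincides with it there. When even cycles overlap, $i(G^\circ)$ can be much larger than $i(G)$. We do not know whether every program has at most $i(G)$ stable models, or even at most $i(G)^{O(1)}$. Nor do we know whether the bound $b(G^\circ)$ of Theorem 3 can always be replaced by $i(G^\circ)$, or whether Theorem 5 holds with $G$ in place of $G^\circ$. Proposition 1 shows that a proof of the bound $i(G)$ for all programs would have to count cycles that have chords.
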